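\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[nospace]{cite}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}

\def\Pr{{\mathrm{Pr}}}
\def\E{{\mathbb E}}
\def\Var{{\mathrm{Var}}}
\def\rC{{\mathrm C}}

\begin{document}

\title{\huge A Short Proof of the Second-Order Asymptotics of AWGN Energy-Harvesting Channels with Infinite Battery and Sublinear Coherence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the additive white Gaussian noise (AWGN) energy-harvesting channel with an infinite battery. The energy arrivals have finite variance, are constant over blocks of length~$L$, and are independent and identically distributed across blocks. For $L$ constant or growing sublinearly in the blocklength~$n$, the main theorem of Fong, Tan and \"Ozg\"ur gives the $\varepsilon$-capacity and two bounds on the second-order coding rate. We give a short proof which, in the same regimes, determines that rate exactly for every error probability $\varepsilon\in(0,1)$. The source divides time into frames of slowly varying lengths and spends in each frame the energy harvested in the previous one. It never runs out of energy, and the analysis needs only Markov's inequality and the central limit theorem. We recover their $\varepsilon$-capacity and their lower bound in full. Their upper bound, as printed, disagrees with their own converse lemma and is false for some parameters. We identify these parameters, and prove that the constant given by that lemma is both valid and tight.
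\end{abstract}

\section{Introduction}
A source powered by energy harvesting (EH) can spend only what it has already collected. Suppose that its battery is unlimited and initially empty, and that $E_k\ge 0$ units of energy arrive in slot~$k$. Then its symbols $X_1,\ldots,X_n$ must obey
\begin{equation}
\sum_{i=1}^k X_i^2\le\sum_{i=1}^k E_i\qquad\text{for all }k\in\{1,\ldots,n\}. \label{EH}
\end{equation}
The destination observes these symbols in additive white Gaussian noise (AWGN) of unit variance. In the block arrival model, $E_k$ is redrawn independently once every $L$ slots from a fixed distribution with mean $P>0$, and $L$ is called the coherence time. For $L=1$, Ozel and Ulukus~\cite{OU12} proved that the capacity equals
\begin{equation}
\rC(P)\triangleq\tfrac12\log(1+P).
\end{equation}

Let $M_{n,\varepsilon}^*$ be the largest number of messages that can be sent in $n$ slots with error probability at most~$\varepsilon$. The main theorem of Fong, Tan and \"Ozg\"ur~\cite[Th.~1]{FTO18} concerns the following two cases:
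\begin{enumerate}
\item[(i)] $L$ is a constant;
\item[(ii)] $L\to\infty$ and $L/n\to0$.
\end{enumerate}
It states that the $\varepsilon$-capacity is $\rC(P)$, and it places the coefficient of $\sqrt{Ln}$ in $\log M_{n,\varepsilon}^*$ between two constants $V_\varepsilon^-$ and~$V_\varepsilon^+$. Much of its proof is spent on energy outage, the event that the battery cannot pay for the next symbol of the codeword.

\subsection{Main Contribution}
Assuming only that $E_1$ has finite variance, we prove in cases (i) and~(ii) that
\begin{equation}
\log M_{n,\varepsilon}^*=n\rC(P)+\frac{\log\mathrm e}{2(1+P)}\sqrt{n\big(2P(P+2)+L\,\Var[E_1]\big)}\;\Phi^{-1}(\varepsilon)+o(\sqrt{Ln}). \label{intro}
\end{equation}
The proof rests on three observations.
\begin{enumerate}
\item[1.] Outage can be ruled out by design. The source cuts a Gaussian codeword into frames and rescales each piece so that its energy equals the harvest of the previous frame.
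\item[2.] The destination can ignore the rescaling. If the frame lengths rise and fall like $L,4L,9L,\ldots,9L,4L,L$, then the mean squared distance between the transmitted vector and the codeword is $o(\sqrt{Ln})$.
\item[3.] The scheme spends almost all of the harvested energy. Its information density therefore has the same limit law as the one that governs the converse, and a single central limit argument serves both directions.
\end{enumerate}
Expansion~\eqref{intro} implies \cite[Th.~1]{FTO18}, subject to one necessary correction: the printed constant $V_\varepsilon^+$ is not always a valid upper bound. See Corollary~\ref{cor} and Remark~\ref{remUpper}.

\subsection{Related Work}
The save-and-transmit strategy of~\cite{OU12} was analyzed at finite blocklength by Fong, Tan and Yang~\cite{FTY16}. The sharper analysis in~\cite{FTO18} bounds the outage probability through exponential moments of a stopped random walk, adapts this bound to blocks, and then tunes the saving period. The converse in~\cite{FTO18} pads the code to meet the energy constraint with equality and computes a characteristic function recursively. Both directions use the Berry--Esseen theorem. None of these steps is needed here.

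The simplest earlier treatment of outage that we know of is due to Shenoy and Sharma~\cite{SS21}, who use Kolmogorov's maximal inequality. It covers $L=1$ and gives a second-order coefficient of order $-1/\sqrt\varepsilon$, whereas $V_\varepsilon^-$ is of order $-\sqrt{\log(1/\varepsilon)}$. They also reprove the converse for $L=1$ under the maximal error criterion. Fong, Yang and Yener~\cite{FYY19} improve the lower bound for large~$P$ by transmitting slightly below power~$P$ and estimating the escape probability of a Markov process. In all these works the lower and upper bounds differ. The constant in~\eqref{intro} already appears on the converse side in \cite[Lemma~6]{FTO18} and \cite[Th.~1]{SS21}. To our knowledge its achievability is new, even for $L=1$.

Several of our ingredients are standard. We use Shannon's threshold decoder~\cite{Sha57}, the Verd\'u--Han converse~\cite{VH94} with an auxiliary output distribution as in~\cite{HN03,Hay09}, and the spherical symmetry of the noise as in~\cite{PPV10}. Treating a small perturbation of a Gaussian codeword as extra noise is in the spirit of nearest neighbor decoding~\cite{Lap96}. Spending the previous slot's harvest is a familiar power control policy (see, e.g.,~\cite{SMJG10}), and the second-order effect of a fluctuating codeword energy is studied, without causality constraints, by Mahmood and Wagner~\cite{MW25}. What we add is the rescaling over frames of graded lengths, which makes the cost of causality negligible.

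\subsection{Paper Outline}
Section~\ref{secModel} fixes the model and Section~\ref{secMain} states the results. Section~\ref{secProof} reduces the theorem to an achievability lemma and a converse lemma, which are proved in Sections~\ref{secAch} and~\ref{secConv}. Section~\ref{secEnd} concludes. The comparison with the constants of~\cite{FTO18} is in the Appendix.

\subsection{Notation}
We write $\log$ and $\ln$ for the binary and natural logarithms, $\Phi$ for the standard normal cumulative distribution function (cdf), and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The tuple $(X_1,\ldots,X_n)$ is abbreviated to $X^n$. The normal law $\mathcal N(0,v)$ is a point mass if $v=0$. Equality in distribution is denoted by $\stackrel{\mathrm d}{=}$. All limits are taken as $n\to\infty$, and $A_n=o_{\mathrm p}(a_n)$ means that $A_n/a_n\to0$ in probability. We use freely the fact that adding an $o_{\mathrm p}(1)$ term does not change a limit in distribution.

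\section{The AWGN Energy-Harvesting Channel with Block Energy Arrival}\label{secModel}
\subsection{Problem formulation}
The arrivals satisfy $E_{(i-1)L+1}=\cdots=E_{iL}$ for every $i\ge1$. The block values $E_L,E_{2L},\ldots$ are non-negative, independent and identically distributed (i.i.d.). Their law does not depend on~$n$, and
\begin{equation}
P\triangleq\E[E_1]>0,\qquad \sigma^2\triangleq\Var[E_1]<\infty.
\end{equation}
The total harvest is denoted by $S\triangleq\sum_{k=1}^nE_k$. The destination sees only $Y^n=X^n+Z^n$, where $Z^n\sim\mathcal N(0,I_n)$. The message $W$ is uniform on $\{1,\ldots,M\}$, and $W$, $E^n$ and $Z^n$ are mutually independent. This is the model of~\cite{FTO18} without the assumption $\E[E_1^3]<\infty$.

\subsection{Standard definitions}
\begin{Definition}
An \emph{$(n,M,\varepsilon)$-code} consists of encoding functions $X_k=f_k(W,E^k)$ that satisfy~\eqref{EH} for every message and every arrival sequence, together with a decoding function $\varphi$ such that $\Pr\{\varphi(Y^n)\ne W\}\le\varepsilon$. The supremum of all $M$ for which such a code exists is $M_{n,\varepsilon}^*$.
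\end{Definition}
\begin{Definition}
The \emph{$\varepsilon$-capacity} and the \emph{second-order coding rate} are
\begin{equation}
C_\varepsilon\triangleq\liminf_{n\to\infty}\frac{\log M_{n,\varepsilon}^*}{n},\qquad
V_\varepsilon\triangleq\liminf_{n\to\infty}\frac{\log M_{n,\varepsilon}^*-nC_\varepsilon}{\sqrt{Ln}}.
\end{equation}
\end{Definition}

\section{Main Results}\label{secMain}
\subsection{The second-order coding rate}
Let $\theta\triangleq1/L$ in case~(i) and $\theta\triangleq0$ in case~(ii), and define
\begin{equation}
\kappa\triangleq\frac{\log\mathrm e}{2(1+P)},\qquad v\triangleq\sigma^2+2P(P+2)\theta,\qquad V_\varepsilon^*\triangleq\kappa\sqrt v\,\Phi^{-1}(\varepsilon).
\end{equation}

\begin{Theorem}\label{thm}
Suppose that $\sigma^2<\infty$, and that either $L$ is a constant or $L\to\infty$ with $L/n\to0$. Then for every $\varepsilon\in(0,1)$,
\begin{equation}
\log M_{n,\varepsilon}^*=n\rC(P)+V_\varepsilon^*\sqrt{Ln}+o(\sqrt{Ln}). \label{main}
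\end{equation}
In particular, $C_\varepsilon=\rC(P)$ and $V_\varepsilon=V_\varepsilon^*$.
\end{Theorem}

With $\varrho\triangleq2(\E[E_1^2]/P^2+1)$, the two constants in \cite[Th.~1]{FTO18} are
\begin{equation}
V_\varepsilon^-\triangleq
\begin{cases}
\sup\limits_{\substack{\varepsilon_1,\varepsilon_2>0:\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\left\{-\rC(P)\sqrt{\varrho\log\frac1{\varepsilon_1}}+\sqrt{\frac{P(\log\mathrm e)^2}{L(1+P)}}\,\Phi^{-1}(\varepsilon_2)\right\}&\text{in case (i),}\\
-\rC(P)\sqrt{\varrho\log\frac1\varepsilon}&\text{in case (ii),}
\end{cases}\label{Vminus}
\end{equation}
and
\begin{equation}
V_\varepsilon^+\triangleq\kappa\sqrt{2P^2+\E[E_1^2]}\,\Phi^{-1}(\varepsilon).
\end{equation}
The next corollary compares these numbers with $V_\varepsilon^*$ and is verified in the Appendix. By~\eqref{main}, each inequality in it is equivalent to the corresponding bound on $\log M_{n,\varepsilon}^*$ with remainder $o(\sqrt{Ln})$.

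\begin{Corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm}, we always have $V_\varepsilon^-\le V_\varepsilon$. The inequality $V_\varepsilon\le V_\varepsilon^+$ holds if and only if
\begin{equation}
\big(3P-2(P+2)\theta\big)(2\varepsilon-1)\ge0. \label{cond}
\end{equation}
\end{Corollary}

\subsection{Remarks on Theorem~\ref{thm} and Corollary~\ref{cor}}
\begin{Remark}\label{remUpper}
The printed upper bound of \cite[Th.~1]{FTO18} is false whenever~\eqref{cond} fails, for instance in case~(ii) with $\varepsilon<1/2$. The need for a correction can be seen without Theorem~\ref{thm}. If $E_1=P$ almost surely, the channel does not depend on~$L$, and the lower bound of~\cite{FTO18} for $L=1$ gives $\log M_{n,\varepsilon}^*\ge n\rC(P)-O(\sqrt n)$. In case~(ii) this forces $V_\varepsilon\ge0$, whereas $V_\varepsilon^+<0$ for $\varepsilon<1/2$. The lemma from which the upper bound is deduced, \cite[Lemma~6]{FTO18}, has second-order term $\kappa\sqrt{(n+L)(2P(P+2)+L\sigma^2)}\,\Phi^{-1}(\varepsilon)$. After division by $\sqrt{Ln}$ this tends to $V_\varepsilon^*$. Thus Theorem~\ref{thm} contains the upper bound that the argument of~\cite{FTO18} leads to, as well as every true instance of the printed one.
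\end{Remark}
\begin{Remark}
Our converse uses only that $X^n$ is a function of $(W,E^n)$ with $\|X^n\|^2\le S$. Hence~\eqref{main} would be unchanged if the whole harvest were handed to the source before the first slot.
\end{Remark}

\section{Proof of Theorem~\ref{thm}}\label{secProof}
The assumptions of Theorem~\ref{thm} are in force in this section and the next two. For a fixed real number $s$, put
\begin{equation}
\gamma\triangleq n\rC(P)+s\sqrt{Ln}.
\end{equation}
\begin{Lemma}\label{lemAch}
If $s<V_\varepsilon^*$, then $\log M_{n,\varepsilon}^*\ge\gamma-\log n$ for all sufficiently large~$n$.
\end{Lemma}
\begin{Lemma}\label{lemConv}
If $s>V_\varepsilon^*$, then $\log M_{n,\varepsilon}^*\le\gamma+O(1)$.
\end{Lemma}
\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
Since $\log n=o(\sqrt{Ln})$, letting $s$ approach $V_\varepsilon^*$ from each side gives~\eqref{main}. The values of $C_\varepsilon$ and $V_\varepsilon$ follow because $\sqrt{Ln}=o(n)$.
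\end{IEEEproof}

\section{Proof of Lemma~\ref{lemAch} via Framewise Rescaling}\label{secAch}
\subsection{Prerequisites}
Let $p(\,\cdot\,|x^n)$ and $q$ be the densities of $\mathcal N(x^n,I_n)$ and $\mathcal N(0,(1+P)I_n)$. Define the information density
\begin{equation}
\imath(x^n,y^n)\triangleq\log\frac{p(y^n|x^n)}{q(y^n)}=n\rC(P)+\frac{\log\mathrm e}{2}\left(\frac{\|y^n\|^2}{1+P}-\|y^n-x^n\|^2\right) \label{density}
\end{equation}
and, for $t\ge0$, the random variable
\begin{equation}
\Lambda(t)\triangleq\kappa\big(t+2\sqrt t\,Z_1-P\|Z^n\|^2\big).
\end{equation}
For any input $X^n$ that is independent of $Z^n$,
\begin{equation}
\imath(X^n,Y^n)-n\rC(P)=\kappa\big(\|X^n\|^2+2\langle X^n,Z^n\rangle-P\|Z^n\|^2\big)\stackrel{\mathrm d}{=}\Lambda(\|X^n\|^2). \label{rotate}
\end{equation}
To see the last step, condition on $X^n$ and rotate it onto the first coordinate axis, which preserves the law of~$Z^n$.

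Let $F$ be the cdf of $\mathcal N(0,\kappa^2v)$. Whether or not $v=0$, the function $F$ is continuous at every $s\ne V_\varepsilon^*$, and
\begin{equation}
F(s)<\varepsilon\ \text{ if }s<V_\varepsilon^*,\qquad F(s)>\varepsilon\ \text{ if }s>V_\varepsilon^*. \label{quantile}
\end{equation}
The following limit is used in both directions of the proof.

\begin{Lemma}\label{lemCLT}
If $T\ge0$ and $T=S+o_{\mathrm p}(\sqrt{Ln})$, then $\Lambda(T)/\sqrt{Ln}$ converges in distribution to $\mathcal N(0,\kappa^2v)$.
\end{Lemma}
\begin{IEEEproof}
The difference $S-nP$ equals $L\sum_{i=1}^{\lfloor n/L\rfloor}(E_{iL}-P)$ plus the contribution of an incomplete block, which has mean zero and variance at most $L^2\sigma^2=o(Ln)$. Since $n/L\to\infty$, the central limit theorem shows that $(S-nP)/\sqrt{Ln}$ converges to $\mathcal N(0,\sigma^2)$. In particular $T/n\to P$ in probability, so
\begin{equation}
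\frac{\Lambda(T)}{\kappa}=(S-nP)+2\sqrt{nP}\,Z_1-P\sum_{k=2}^n(Z_k^2-1)+o_{\mathrm p}(\sqrt{Ln}).
\end{equation}
The first three terms on the right are independent. Divided by $\sqrt{Ln}$, they converge to centered normal laws with variances $\sigma^2$, $4P\theta$ and $2P^2\theta$, which add up to~$v$.
\end{IEEEproof}

The next lemma supplies the frame lengths.

\begin{Lemma}\label{lemFrames}
Every integer $n\ge L$ is a sum of positive integers $\ell_1,\ldots,\ell_J$ such that $J\le10(n/L)^{1/3}$, $\ell_J=L$ and, with $\ell_0\triangleq0$,
\begin{equation}
\big|\sqrt{\ell_j}-\sqrt{\ell_{j-1}}\big|\le\sqrt L\qquad\text{for all }j\in\{1,\ldots,J\}. \label{slow}
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Let $r\triangleq\lfloor(n/L)^{1/3}\rfloor$. The list $L,4L,\ldots,r^2L,\ldots,4L,L$ has $2r-1$ entries, satisfies~\eqref{slow}, and sums to $L(2r^3+r)/3\le n$. Since $n\le8r^3L$, the remainder can be split into at most $8r$ positive integers, each at most $r^2L$. Insert them into the ascending half of the list, keeping that half sorted. This preserves~\eqref{slow} and the last entry.
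\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lemAch}}
Fix $s<V_\varepsilon^*$ and let $M\triangleq\lceil2^\gamma/n\rceil$. Split the $n$ slots into consecutive frames with the lengths given by Lemma~\ref{lemFrames}. The frames need not be aligned with the energy blocks. Let $x_{[j]}$ denote the part of a vector $x^n$ that lies in frame~$j$, let $H_j$ be the energy harvested during frame~$j$, and set $H_0\triangleq0$.

\smallskip\noindent\textbf{Codebook, Encoding and Decoding}\\
Draw $U^n(1),\ldots,U^n(M)$ independently from $\mathcal N(0,PI_n)$, and write $U^n\triangleq U^n(W)$. In frame~$j$ the source sends
\begin{equation}
X_{[j]}\triangleq\sqrt{H_{j-1}}\;\frac{U_{[j]}}{\|U_{[j]}\|}, \label{encoder}
\end{equation}
which is well defined for almost every codebook. This rule is causal. It satisfies~\eqref{EH} for every arrival sequence, because the energy spent in frames $1,\ldots,j$ equals the energy harvested in frames $1,\ldots,j-1$. The destination outputs the smallest $w$ with $\imath(U^n(w),Y^n)>\gamma$, and outputs $1$ if there is none.

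Since $q$ is the density of $U^n(w)+Z^n$, we have $\E[2^{\imath(U^n(w),y^n)}]=1$ for every fixed $y^n$. A codeword that was not sent is independent of $Y^n$, so by Markov's inequality it passes the threshold with probability at most $2^{-\gamma}$. Averaging over the codebook and using $(M-1)2^{-\gamma}\le1/n$, we obtain
\begin{equation}
\Pr\{\varphi(Y^n)\ne W\}\le\Pr\{\imath(U^n,Y^n)\le\gamma\}+\frac1n. \label{shannon}
\end{equation}

\smallskip\noindent\textbf{Bounding the Distance Between the Input and the Codeword}\\
A random variable $A\ge0$ with mean $a>0$ satisfies $|\sqrt A-\sqrt a|\le|A-a|/\sqrt a$, and hence
\begin{equation}
\E\big[(\sqrt A-\sqrt a)^2\big]\le\Var[A]/a. \label{root}
\end{equation}
Both $\|U_{[j]}\|^2$ and $H_j$ have mean $P\ell_j$. The former has variance $2P^2\ell_j$. The latter has variance $\sigma^2\sum_ic_i^2\le\sigma^2L\ell_j$, where $c_i\le L$ is the number of slots shared by frame~$j$ and energy block~$i$. By~\eqref{encoder},
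\begin{align}
\|X_{[j]}-U_{[j]}\|&=\big|\sqrt{H_{j-1}}-\|U_{[j]}\|\big|\notag\\
&\le\big|\sqrt{H_{j-1}}-\sqrt{P\ell_{j-1}}\big|+\big|\sqrt{P\ell_{j-1}}-\sqrt{P\ell_j}\big|+\big|\sqrt{P\ell_j}-\|U_{[j]}\|\big|.
\end{align}
By~\eqref{root} and~\eqref{slow}, the three terms have second moments at most $\sigma^2L/P$, $PL$ and $2P$ respectively (the first term is zero for $j=1$). Summing over the frames gives
\begin{equation}
\E\big[\|X^n-U^n\|^2\big]\le3J\left(\frac{\sigma^2L}{P}+PL+2P\right)=O\big(L^{2/3}n^{1/3}\big)=o(\sqrt{Ln}), \label{close}
\end{equation}
where the last step holds because $L^{2/3}n^{1/3}=(L/n)^{1/6}\sqrt{Ln}$.

\smallskip\noindent\textbf{Evaluating the Error Probability}\\
Let $D^n\triangleq X^n-U^n$. As $D^n$ is independent of $Z^n$, we have $\E[\langle D^n,Z^n\rangle^2]=\E[\|D^n\|^2]$. It follows from~\eqref{density}, \eqref{close} and Markov's inequality that
\begin{equation}
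\imath(X^n,Y^n)-\imath(U^n,Y^n)=\frac{\log\mathrm e}{2}\big(\|D^n\|^2+2\langle D^n,Z^n\rangle\big)=o_{\mathrm p}(\sqrt{Ln}). \label{swap}
\end{equation}
The unspent energy $S-\|X^n\|^2=H_J$ is non-negative and has mean $PL=o(\sqrt{Ln})$, so Lemma~\ref{lemCLT} applies with $T=\|X^n\|^2$. Together with~\eqref{rotate} and~\eqref{swap}, it shows that the right side of~\eqref{shannon} tends to $F(s)$, which is less than $\varepsilon$ by~\eqref{quantile}. For all sufficiently large $n$, some realization of the codebook therefore yields an $(n,M,\varepsilon)$-code. Since $\log M\ge\gamma-\log n$, the lemma follows.\hfill\IEEEQEDclosed

\begin{Remark}
Frames of a common length $\ell$ would not suffice for this estimate. The silent first frame would contribute a term of order $\ell$ to~\eqref{close} and the fluctuations a term of order $Ln/\ell$, and $\ell+Ln/\ell\ge2\sqrt{Ln}$. Grading the lengths keeps the end frames short and the number of frames small at the same time.
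\end{Remark}

\section{Proof of Lemma~\ref{lemConv} via a Change of Measure}\label{secConv}
Fix $s>V_\varepsilon^*$ and any $(n,M,\varepsilon)$-code.

\smallskip\noindent\textbf{Changing the Output Measure}\\
Whenever $\imath(x^n,y^n)\le\gamma$, we have $p(y^n|x^n)\le2^\gamma q(y^n)$. The decoding sets $\varphi^{-1}(w)$ partition $\mathbb R^n$ and do not depend on~$E^n$. Conditioning on $(W,E^n)$ therefore gives
\begin{equation}
\Pr\{\imath(X^n,Y^n)\le\gamma,\ \varphi(Y^n)=W\}\le\frac1M\sum_{w=1}^M\int_{\varphi^{-1}(w)}2^\gamma q(y^n)\,\mathrm dy^n=\frac{2^\gamma}{M}.
\end{equation}
Adding the error probability and using~\eqref{rotate}, we get
\begin{equation}
\Pr\big\{\Lambda(\|X^n\|^2)\le s\sqrt{Ln}\big\}\le\varepsilon+\frac{2^\gamma}{M}. \label{VH}
\end{equation}

\smallskip\noindent\textbf{Replacing the Spent Energy by the Harvested Energy}\\
The convex function $u\mapsto u^2+2uZ_1$ is at most $(\sqrt S+Z_1)^2$ at both endpoints of $[0,\sqrt S]$, and hence on the whole interval. Since $\|X^n\|\le\sqrt S$ by~\eqref{EH}, this gives $\Lambda(\|X^n\|^2)\le\Lambda(S)+\kappa Z_1^2$. Thus~\eqref{VH} implies
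\begin{equation}
\frac{2^\gamma}{M}\ge\Pr\big\{\Lambda(S)+\kappa Z_1^2\le s\sqrt{Ln}\big\}-\varepsilon.
\end{equation}
The right side does not depend on the code. By Lemma~\ref{lemCLT} with $T=S$, it tends to $F(s)-\varepsilon$, which is positive by~\eqref{quantile}. Hence $\log M_{n,\varepsilon}^*\le\gamma+O(1)$.\hfill\IEEEQEDclosed

\section{Concluding Remarks and Future Work}\label{secEnd}
For an infinite battery, arrivals of finite variance and a constant or sublinear coherence time, framewise rescaling removes outage from the analysis and attains the optimal second-order coding rate. Our statements are asymptotic, like \cite[Th.~1]{FTO18}. We have not sought explicit finite blocklength bounds such as those in \cite[Lemmas~4 and~6]{FTO18}, and the true order of the remainder in~\eqref{main} is a natural next question.

The regime $L=\lfloor\lambda n\rfloor$ is the subject of a separate result, \cite[Th.~2]{FTO18}, which we do not reprove. It deserves further study, because carrying energy from one block to the next can beat the upper bound stated there. For example, let $\lambda=1/2$ and $\varepsilon=0.6$, and let $E_1$ be uniform on $\{0,2\}$. That bound then equals $\rC(2)/2=\frac14\log3$. If $E_1=2$, however, the first $k$ slots supply at least $k$ units of energy for every $k\le2L$. The source can thus use a length-$2L$ code for constant unit arrivals with error probability $0.1$, and stay silent if $E_1=0$. The overall error probability is at most $0.55$, so Theorem~\ref{thm} gives $C_\varepsilon\ge\rC(1)=\frac12>\frac14\log3$.

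\appendix[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm}, $V_\varepsilon=\kappa\sqrt v\,\Phi^{-1}(\varepsilon)$. The claim about $V_\varepsilon^+$ follows from the identity $2P^2+\E[E_1^2]-v=P\big(3P-2(P+2)\theta\big)$.

For the lower bound, let $a\triangleq\sqrt{\sigma^2+2P^2}$, so that $\varrho=2a^2/P^2$. Given $\varepsilon_1\in(0,1)$, let $t\triangleq\sqrt{2\ln(1/\varepsilon_1)}$, so that $\Phi(-t)\le\mathrm e^{-t^2/2}=\varepsilon_1$. Since $\ln(1+P)\ge P/(1+P)$, we have $\rC(P)\ge\kappa P$, and therefore
\begin{equation}
\rC(P)\sqrt{\varrho\log(1/\varepsilon_1)}\ge\kappa at. \label{compare}
\end{equation}
In case~(ii), take $\varepsilon_1=\varepsilon$. Then $\sqrt v=\sigma\le a$ and $\Phi^{-1}(\varepsilon)\ge-t$, whence $V_\varepsilon\ge-\kappa at\ge V_\varepsilon^-$.

In case~(i), fix $\varepsilon_1,\varepsilon_2>0$ with sum $\varepsilon$, and let $b\triangleq\sqrt{4P(1+P)/L}$, so that $\kappa b$ is the coefficient of $\Phi^{-1}(\varepsilon_2)$ in~\eqref{Vminus}. We have $(\sqrt v-b)^2\le|v-b^2|=|\sigma^2-2P^2/L|\le a^2$. For a standard normal $G$, the union bound gives
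\begin{align}
\Pr\big\{\sqrt v\,G<b\,\Phi^{-1}(\varepsilon_2)-at\big\}&\le\Pr\big\{bG<b\,\Phi^{-1}(\varepsilon_2)\big\}+\Pr\big\{(\sqrt v-b)G<-at\big\}\notag\\
&\le\varepsilon_2+\Phi(-t)\le\varepsilon.
\end{align}
As $v>0$, this means that $\sqrt v\,\Phi^{-1}(\varepsilon)\ge b\,\Phi^{-1}(\varepsilon_2)-at$. Multiplying by $\kappa$, applying~\eqref{compare} and taking the supremum over $(\varepsilon_1,\varepsilon_2)$ yields $V_\varepsilon\ge V_\varepsilon^-$.\hfill\IEEEQEDclosed

\end{document}
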